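\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\vlt}{\vartriangleleft}
\newcommand{\vgt}{\vartriangleright}
\newcommand{\vgeq}{\trianglerighteq}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Short Proof of Maximal Partial Decidability\\ for Termination of Real Linear Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neumann and Tembo showed that universal termination of linear loops with real coefficients and strict linear guards admits a sound partial algorithm which halts on every robust instance.
We give a short proof of their theorem.
Two elementary lemmas express non-termination by a first-order formula over the reals, and Tarski's decision procedure is then run on shrinking boxes around the input.
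This argument requires no Jordan forms, no perturbations, and no description of the robust instances.
It also applies to affine loops, where it closes a gap in the earlier proof, and it shows for both problems that the non-robust instances have measure zero.
\end{abstract}

\section{Introduction}

A linear loop applies a fixed matrix to its state for as long as the state lies in a fixed polyhedron.
Whether such a loop stops from every real initial state is decidable when its coefficients are rational, by a theorem of Tiwari \cite{Tiwari}.
Neumann and Tembo \cite{NT} considered loops whose coefficients are real numbers, accessible only through rational approximations with error bounds.
The purpose of this note is to simplify the proof of their main theorem.

We begin with the definitions.
For vectors $v$ and $w$, the notations $v \vgt w$, $v \vlt w$, and $v \vgeq w$ mean that $>$, $<$, and $\geq$ respectively hold in every coordinate.
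An instance of the \emph{Linear Universal Escape Problem} consists of integers $n,m \geq 1$ and matrices $A \in \R^{n\times n}$, $B \in \R^{m \times n}$.
The rows of $B$ are denoted by $B_1,\dots,B_m$.
A point $x \in \R^n$ is \emph{trapped} if $BA^kx \vgt 0$ for all $k \geq 0$.
The instance is \emph{trapped} if it has a trapped point, and \emph{escaping} if it has none.
The task is to determine which is the case.

An algorithm that halts has seen only finitely many approximations of its input.
It can therefore give a sound answer only at \emph{robust} instances, those near which the answer is constant.
All other instances are \emph{boundary instances}.
A problem is \emph{maximally partially decidable} \cite{Neumann} if some algorithm halts on every robust instance and never gives a wrong answer.

\begin{theorem}[{\cite[Theorem 1]{NT}}]\label{thm:linear}
The Linear Universal Escape Problem is maximally partially decidable.
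\end{theorem}

The proof in \cite{NT} determines the robust escaping and the robust trapped instances separately.
It combines Jordan decompositions, an oscillation theorem of Bell and Gerhold \cite{BG}, three perturbation lemmas, and computability results for spectra.
We bypass the determination of the robust instances.
It is enough to be able to test whether a rational box of instances is entirely trapped or entirely escaping.
The only obstacle to doing this with Tarski's decision procedure is the integer quantifier ``for all $k$''.
The following statement removes it.

\begin{theorem}\label{thm:formula}
An instance $(A,B) \in \R^{n\times n}\times\R^{m\times n}$ is trapped if and only if there are real numbers $\lambda_1,\dots,\lambda_n$ and vectors $x_1,\dots,x_{n+1} \in \R^n$ such that
\begin{equation}\label{eq:chain}
0<\lambda_1\leq\dots\leq\lambda_n,
\qquad
Ax_i=\lambda_ix_i+x_{i+1}\quad(1\leq i\leq n),
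\qquad
x_{n+1}=0,
\end{equation}
and such that, for each $j$, the list $B_jx_1,\dots,B_jx_n$ has a last non-zero entry and this entry is positive:
\begin{equation}\label{eq:sign}
\bigwedge_{j=1}^m\ \bigvee_{d=1}^n\Big(B_jx_d>0\ \land\bigwedge_{i=d+1}^nB_jx_i=0\Big).
\end{equation}
\end{theorem}

The ideas in Theorem \ref{thm:formula} have a long history.
That only the positive eigenvalues matter, and that their contributions can be compared by order of growth, is due to Tiwari \cite{Tiwari}; see also Braverman \cite{Braverman}.
The closest relatives of \eqref{eq:chain} are the geometric nontermination arguments of Leike and Heizmann \cite{LH}, which they proved complete for deterministic loops with only non-negative real eigenvalues.
Other semi-algebraic witnesses of non-termination were given by Li \cite{Li} and, for non-deterministic loops defined by non-strict inequalities, by Karimov, Ouaknine, and Worrell \cite{KOW}.
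None of these results is assumed here.
We prove Theorem \ref{thm:formula} from scratch in under a page, discarding the unwanted eigenvalues by an observation on polynomials that goes back to Poincar\'e \cite{Poincare} (see also \cite{MS}).
Applying Tarski's procedure to a neighbourhood of a real input is a known device as well.
Neumann \cite{Neumann} uses it for the Ultimate Positivity Problem, and Ziegler \cite{Ziegler} gives earlier applications of quantifier elimination to computable analysis.
Our contribution is the short proof that these ideas yield in combination.

The same proof handles the \emph{Affine Universal Escape Problem}.
Here an instance also includes $b\in\R^n$ and $\eta\in\R^m$, and $x$ is trapped if $Bf^k(x)\vgt\eta$ for all $k \geq 0$, where $f(x)=Ax+b$.

\begin{theorem}[{\cite[Theorem 3]{NT}}]\label{thm:affine}
The Affine Universal Escape Problem is maximally partially decidable.
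\end{theorem}

Homogenisation does not preserve robustness, so \cite{NT} analyses the affine problem separately.
That analysis has a gap.
According to \cite[Theorem 4(2)]{NT}, in a robust trapped affine instance either $1$ is not an eigenvalue of $A$, or $A$ has a real eigenvalue greater than $1$.
The loop ``while $x>0$ do $x:=x+1$'', given by $A=B=b=1$ and $\eta=0$, has neither property.
Yet it is robustly trapped: if each of the four numbers changes by less than $1/4$, then the ray $[1/2,\infty)$ is still mapped into itself and still satisfies the guard.
Hence the affine algorithm of \cite{NT} diverges on this robust instance.
(The step that fails on this example is \cite[Lemma 14]{NT}.)
Our proof shows that Theorem \ref{thm:affine} is nevertheless true.
It needs no separate analysis, because homogenisation does preserve first-order definability.

Definability also gives the size of the set on which the algorithms diverge.

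\begin{theorem}[{\cite[Theorem 5]{NT}}]\label{thm:measure}
For all $n,m \geq 1$ and for each of the two problems, the boundary instances form a set of Lebesgue measure zero.
\end{theorem}

Section \ref{sec:prelim} fixes the input model and states Tarski's theorem.
Section \ref{sec:recognising} derives Theorems \ref{thm:linear} and \ref{thm:affine} from Theorem \ref{thm:formula}, which is proved in Section \ref{sec:trapped}.
Section \ref{sec:measure} proves Theorem \ref{thm:measure}.
We make no claim about the efficiency of the resulting algorithms.
For readers who prefer a numerical method, Section \ref{sec:explicit} uses the same tools to recover the explicit criteria of \cite{NT} for the linear problem.
This gives a second proof of Theorem \ref{thm:linear}, free of Tarski's theorem.
Nothing else depends on that section.

\section{Preliminaries}\label{sec:prelim}

We use the Cauchy representation of computable analysis \cite{Weihrauch}.
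An algorithm receives $n$ and $m$ exactly.
It receives the tuple $p$ of all real entries of the instance as a sequence of rational tuples $p_0,p_1,\dots$ with $\|p-p_k\|_\infty<2^{-k}$.

A \emph{formula} is built from polynomial equations and inequalities with rational coefficients, using Boolean connectives and quantifiers over $\R$.

\begin{theorem}[Tarski \cite{Tarski}]\label{thm:tarski}
Every formula is equivalent over $\R$ to a quantifier-free formula.
There is an algorithm that decides whether a given formula without free variables is true.
\end{theorem}

We write $\chi_A(X)=\det(XI-A)$.
Multiplicities of eigenvalues are algebraic multiplicities.

\section{Recognising Robust Instances}\label{sec:recognising}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
By Theorem \ref{thm:formula}, from $n$ and $m$ we can write down a formula $\Phi$ whose free variables are the entries of an instance and which holds exactly for the trapped instances.
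Given the input $p$, let $U_k=\{y \mid \|y-p_k\|_\infty<2^{-k}\}$.
For $k=0,1,2,\dots$, use Theorem \ref{thm:tarski} to decide the two sentences
\[
\forall y\in U_k.\ \Phi(y)
\qquad\text{and}\qquad
\forall y\in U_k.\ \lnot\Phi(y).
\]
Answer ``trapped'' as soon as the first is true, and ``escaping'' as soon as the second is true.
Any answer is correct, since $p\in U_k$.
If $p$ is robust, then $\Phi$ has a constant truth value on some neighbourhood of $p$.
This neighbourhood contains $U_k$ for large $k$, so the algorithm halts.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:affine}]
Put
\[
\widehat A=\begin{pmatrix}A&b\\0&1\end{pmatrix},
\qquad
\widehat B=\begin{pmatrix}B&-\eta\\0&1\end{pmatrix}.
\]
For $z>0$ we have $\widehat A^k(x,z)=z\cdot(f^k(x/z),1)$.
Thus $(x,z)$ is trapped for $(\widehat A,\widehat B)$ if and only if $z>0$ and $x/z$ is trapped for the affine instance.
Substituting $\widehat A$ and $\widehat B$ into the formula $\Phi$ for the dimensions $n+1$ and $m+1$ gives a formula in $A,B,b,\eta$ that defines the trapped affine instances.
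Run the preceding algorithm with this formula, taking the boxes $U_k$ in the space of affine instances.
\end{proof}

\section{Trapped Instances of the Linear Problem}\label{sec:trapped}

Theorem \ref{thm:formula} rests on two lemmas.
The first removes all eigenvalues outside $(0,\infty)$.

\begin{lemma}\label{lem:positive}
Let $(A,B)$ be trapped, and let $\lambda_1,\dots,\lambda_r$ be the positive real eigenvalues of $A$, listed with multiplicity.
Then some trapped point $x$ satisfies
\[
(A-\lambda_1I)\cdots(A-\lambda_rI)\,x=0.
\]
\end{lemma}

\begin{proof}
Write $\chi_A=g\cdot\prod_{i=1}^r(X-\lambda_i)$, so that $g$ is monic and has no positive root.
We claim that $g$ divides a monic polynomial $q=\sum_\ell q_\ell X^\ell$ with all $q_\ell\geq0$.
Such polynomials are closed under products, so it suffices to treat each monic irreducible real factor of $g$.
A linear factor is $X+c$ with $c\geq0$, and already has this form.
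A quadratic factor is $(X-z)(X-\bar z)$ with $z=\rho e^{i\theta}$, $\rho>0$, and $0<\theta<\pi$.
The least positive integer $s$ with $s\theta\geq\pi/2$ satisfies $s\theta<\pi$, so $\cos(s\theta)\leq0$.
The factor therefore has the suitable multiple
\[
(X^s-z^s)(X^s-\bar z^s)=X^{2s}-2\rho^s\cos(s\theta)X^s+\rho^{2s}.
\]
This proves the claim.

Take any trapped point $y$ and put $x=q(A)y$.
Then $BA^kx=\sum_\ell q_\ell BA^{k+\ell}y\vgt0$ for all $k$, so $x$ is trapped.
Since $\chi_A$ divides $q\cdot\prod_{i=1}^r(X-\lambda_i)$, the required equation follows from the Cayley--Hamilton theorem.
\end{proof}

The second lemma reads off the eventual sign of a guard.

\begin{lemma}\label{lem:sign}
Assume \eqref{eq:chain}, and let $c$ be a row vector.
If $cx_1=\dots=cx_n=0$, then $cA^kx_1=0$ for all $k$.
Otherwise, for all large $k$, the number $cA^kx_1$ has the sign of the last non-zero entry of $cx_1,\dots,cx_n$.
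\end{lemma}

\begin{proof}
The sequences $u_i(k)=cA^kx_i$ satisfy
\[
u_i(k+1)=\lambda_iu_i(k)+u_{i+1}(k),\qquad u_{n+1}=0.
\]
Let $d$ be the largest index with $cx_d\neq0$, or $d=0$ if there is none.
By downward induction, $u_i=0$ for all $i>d$.
This settles the case $d=0$.

If $d\geq1$, divide $c$ by $cx_d$, so that $u_d(k)=\lambda_d^k$.
We show for $i=d,d-1,\dots,1$ that $u_i(k)\geq\lambda_i^k$ for all large $k$.
Suppose that this holds for $i+1$.
As $\lambda_{i+1}\geq\lambda_i$, for large $k$ we have
\[
\frac{u_i(k+1)}{\lambda_i^{k+1}}-\frac{u_i(k)}{\lambda_i^{k}}
=\frac{u_{i+1}(k)}{\lambda_i^{k+1}}\geq\frac1{\lambda_i}.
\]
Hence $u_i(k)/\lambda_i^k\to+\infty$, which completes the induction.
In particular, $u_1$ is eventually positive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:formula}]
Given \eqref{eq:chain}, Lemma \ref{lem:sign} says that \eqref{eq:sign} holds if and only if $BA^kx_1\vgt0$ for all large $k$.
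So if \eqref{eq:chain} and \eqref{eq:sign} hold, then $A^kx_1$ is a trapped point for large $k$.

Conversely, let $(A,B)$ be trapped, and let $x_1$ be the trapped point from Lemma \ref{lem:positive}.
Append $n-r$ ones to the list of positive eigenvalues and sort it, obtaining $0<\lambda_1\leq\dots\leq\lambda_n$.
Put $x_{i+1}=(A-\lambda_iI)x_i$ for $1\leq i\leq n$.
The factors $A-\lambda_iI$ commute, so $x_{n+1}=0$.
Thus \eqref{eq:chain} holds, and \eqref{eq:sign} follows because $x_1$ is trapped.
\end{proof}

The proofs of Theorems \ref{thm:linear} and \ref{thm:affine} are now complete.

\section{On the Measure of the Boundary Instances}\label{sec:measure}

\begin{proof}[Proof of Theorem \ref{thm:measure}]
For either problem, Section \ref{sec:recognising} provides a formula that defines the trapped instances.
By Theorem \ref{thm:tarski}, its truth value is determined by the signs of finitely many non-zero polynomials.
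Near a point where none of them vanishes, all these signs are constant.
The boundary instances therefore lie in the zero set of their product, and the zero set of a non-zero polynomial has measure zero.
\end{proof}

\section{Robust Instances of the Linear Problem}\label{sec:explicit}

In this supplementary section we derive the explicit description of the robust linear instances from Section \ref{sec:trapped}.
The perturbation in the first part, and the idea of moving pairs of equal eigenvalues off the real line in the second, come from \cite{NT}.
We shorten the second part by using Lemma \ref{lem:positive} and by perturbing $B$ instead of the eigenvectors of $A$.
Let $S^{n-1}$ be the Euclidean unit sphere in $\R^n$.

\begin{proposition}[{\cite[Theorem 2]{NT}}]\label{prop:explicit}
An instance $(A,B)$ of the linear problem is
\begin{enumerate}
\item robustly escaping if and only if there are no $\lambda\geq0$ and $v\in S^{n-1}$ with $Av=\lambda v$ and $Bv\vgeq0$;
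\item robustly trapped if and only if $A$ has a positive eigenvalue of odd multiplicity each of whose real eigenvectors $v$ satisfies $Bv\vgt0$ or $Bv\vlt0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Let $W$ be the set of instances for which such $\lambda$ and $v$ exist.
We show that $W$ is the closure of the set of trapped instances.
It is closed, because $S^{n-1}$ is compact and $0 \leq \lambda\leq\|A\|$.
It contains every trapped instance, because the last non-zero vector $x_d$ in Theorem \ref{thm:formula} satisfies $Ax_d=\lambda_dx_d$ and $Bx_d\vgeq0$.
Finally, if $\lambda$ and $v$ witness $(A,B)\in W$, then $v$ is trapped for $(A+\varepsilon I,\,B+\varepsilon\mathbf 1v^T)$ for every $\varepsilon>0$, where $\mathbf 1$ is the all-ones vector.

(2) A real polynomial changes sign exactly at its roots of odd multiplicity.
The stated condition therefore holds if and only if there are rationals $0<\alpha<\beta$ with
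\begin{equation}\label{eq:interval}
\begin{split}
&\chi_A(\alpha)\chi_A(\beta)<0\\
&\land\ \forall(\lambda,v)\in[\alpha,\beta]\times S^{n-1}.\ (Av\neq\lambda v\ \lor\ Bv\vgt0\ \lor\ Bv\vlt0).
\end{split}
\end{equation}
By compactness, this is an open condition on $(A,B)$.
It provides an eigenvector $v$ such that $v$ or $-v$ is trapped.
Hence it implies that the instance is robustly trapped.

Suppose that the condition fails.
Let $\rho_1<\dots<\rho_N$, with $N \geq 0$, be the positive eigenvalues of odd multiplicity.
For each $\ell$, choose a real eigenvector $v_\ell$ for $\rho_\ell$ with neither $Bv_\ell\vgt0$ nor $Bv_\ell\vlt0$.
These vectors form a basis of an invariant subspace $V$, and every positive eigenvalue of the induced map on $\R^n/V$ has even multiplicity.
Extend $v_1,\dots,v_N$ by successively adjoining a lift of an eigenvector of the current quotient, always using the same positive eigenvalue twice in a row.
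When no positive eigenvalue remains, complete to a basis of $\R^n$.
In this basis $A$ is block upper triangular.
Its diagonal blocks are $\operatorname{diag}(\rho_1,\dots,\rho_N)$, some blocks
$\left(\begin{smallmatrix}\rho&t\\0&\rho\end{smallmatrix}\right)$,
and a possibly empty block without positive eigenvalues.
Changing the signs of basis vectors, we may assume that $t\geq0$ in each case.
Add $\left(\begin{smallmatrix}0&\varepsilon\\-\varepsilon&0\end{smallmatrix}\right)$, with $\varepsilon>0$, to each block of the second kind.
Its characteristic polynomial becomes $(X-\rho)^2+\varepsilon(t+\varepsilon)$, which has no real root.
We obtain $\widetilde A$, arbitrarily close to $A$, whose positive eigenvalues are exactly $\rho_1,\dots,\rho_N$, all simple, with eigenvectors $v_1,\dots,v_N$.

If $Bv_\ell$ is non-zero but does not have entries of both signs, then it has a zero entry, which can be replaced by a small number of the missing sign.
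Since the $v_\ell$ are linearly independent, there is thus a matrix $\widetilde B$, arbitrarily close to $B$, such that each $\widetilde Bv_\ell$ either is zero or has entries of both signs.

If $(\widetilde A,\widetilde B)$ were trapped, Lemma \ref{lem:positive} would give a trapped point $x=\sum_\ell c_\ell v_\ell$ in $\ker\prod_\ell(\widetilde A-\rho_\ell I)=V$.
As $\widetilde Bx\neq0$, there is a largest $\ell$ with $c_\ell\widetilde Bv_\ell\neq0$.
Then $\rho_\ell^{-k}\widetilde B\widetilde A^kx$ converges to $c_\ell\widetilde Bv_\ell$, which has a negative entry.
This is a contradiction, so $(A,B)$ is a limit of escaping instances.
\end{proof}

Both criteria can be semidecided without Tarski's theorem.
For the first, compute a rational $R\geq\|A\|$.
The criterion then says that $Av\neq\lambda v\lor\bigvee_jB_jv<0$ holds throughout $[0,R]\times S^{n-1}$.
For the second, test \eqref{eq:interval} for all rational $0<\alpha<\beta$ in parallel.
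Each test asks whether a combination of strict polynomial inequalities by $\land$ and $\lor$ holds throughout an explicit compact set.
At stage $k$, evaluate it in interval arithmetic on the grid boxes of side $2^{-k}$ that meet this set, with the input ranging over $U_k$.
By compactness, some stage verifies the assertion if and only if it is true.
Running the two semidecision procedures side by side proves Theorem \ref{thm:linear} again.

\end{document}
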